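# Constructing dense optimal transport plans with lifted finite planes

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Newton methods for entropic optimal transport rely on the sparsity of the optimal plan. For problems with non-unique solutions, Tang et al. (2024) proved that an optimal plan has at most $(1+o(1))n^{3/2}$ nonzero entries if no $2\times2$ assignment in the cost matrix is tied. Finite projective planes attain this bound for abstract costs. We ask how much of it survives for the squared Euclidean cost in $\mathbb R^d$. We show that the exponent is below $3/2$ in each fixed dimension, but tends to $3/2$ as $d$ grows. The largest support is exactly $3n-3$ for $d=2$, superlinear for $d=3$, and $\Theta(n^{4/3})$ for $d=4$. For the class of piecewise affine costs on $\mathbb R^d$, we determine the exponent for every $d\ge2$: it is $\frac32-\frac1{4d-2}$. The main tool is an explicit cover of a finite affine plane, with few sheets, that can be realized over the reals. It also gives the exact exponent for $K_{2,2}$-free point-hyperplane incidences in every dimension.

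## 1 Introduction

Optimal transport (OT) between point clouds is commonly computed with entropic regularization (Cuturi, 2013; Peyré & Cuturi, 2019). Given sources $x_i\in\mathbb R^d$, targets $y_j\in\mathbb R^d$, probability vectors $r,c$ and a cost function $\kappa$, one sets $c_{ij}=\kappa(x_i,y_j)$ and solves

$$
P^\star_\eta=\operatorname*{arg\,min}_{P\ge0:\;P\mathbf 1=r,\;P^\top\mathbf 1=c}\; C\cdot P+\frac1\eta H(P),\qquad H(P)=\sum_{ij}P_{ij}\log P_{ij}. \tag{1}
$$

At the optimum, the Hessian of the dual potential has off-diagonal block $-\eta P^\star_\eta$. The Sinkhorn-Newton-Sparse (SNS) algorithm of Tang et al. (2024) keeps only the large entries of the Hessian. For large $\eta$, their analysis bounds the number of entries needed by the largest support of an optimal plan of the unregularized problem.

With $n$ points on each side, this support has size at most $2n-1$ if the optimal plan is unique. To treat non-unique solutions, Tang et al. use the following condition.

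**Definition 1.** (Tie-free instances) An instance is *tie-free* if
$$c_{ij}+c_{i'j'}\ne c_{ij'}+c_{i'j}\qquad\text{whenever } i\ne i',\ j\ne j'.$$
Let $Z_\kappa(n)$ be the largest number of nonzero entries of an optimal plan, over all tie-free instances with cost $\kappa$, at most $n$ sources, at most $n$ targets, and arbitrary marginals. For $\kappa(x,y)=\|x-y\|^2$ on $\mathbb R^d$, we write $Z_d(n)$.

Their Theorem 3 gives $Z_\kappa(n)\le(1+o(1))n^{3/2}$, because the support of an optimal plan contains no 4-cycle. For abstract cost matrices this is sharp: put cost zero on the incidences of a finite projective plane, and generic positive costs elsewhere. Finite planes have no realization by real points and lines, however, and real incidence graphs obey stronger bounds. We therefore ask:

> *How dense can a tie-free optimal plan be when the cost comes from points in a fixed dimension?*

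**Dense plans via lifting.** We show that bounded dimension already permits any exponent below $3/2$. The idea is to realize a *cover* of a finite plane rather than the plane itself. Throughout, we write
$$
\theta_D:=\frac{3D-2}{2D-1}=\frac32-\frac1{4D-2},\qquad\text{so that}\qquad \theta_2=\tfrac43,\quad\theta_3=\tfrac75,\quad\theta_4=\tfrac{10}7 .
$$

> **Theorem.** (Informal version of Theorems 1 and 4) For fixed $d\ge4$,
> $$n^{3/2-O(1/\sqrt d)}\;\lesssim\; Z_d(n)\;\lesssim\; n^{3/2-1/(2d)}.$$
> Among piecewise affine costs on $\mathbb R^d$ with $d\ge 2$, the largest exponent is exactly $\theta_d$.

Table 1 lists the bounds for the squared Euclidean cost.

| $d$ | Lower bound | Upper bound |
|---|---|---|
| 2 | $3n-3$ | $3n-3$ |
| 3 | $\Omega(n\log n/\log\log n)$ | $O(n^{4/3})$ |
| 4 | $\Omega(n^{4/3})$ | $O(n^{4/3})$ |
| 8 | $\Omega(n^{7/5})$ | $O(n^{10/7})$ |
| 13 | $\Omega(n^{10/7})$ | $O(n^{19/13})$ |
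| $\lceil\log^2n\rceil$ | $\Omega(n^{3/2}/\sqrt{\log n})$ | $O(n^{3/2})$ |

*Table 1: Bounds on $Z_d(n)$. Section 2 identifies the entries that rest on earlier work.*

**Contributions.** We make three contributions. First, we construct $n$ points and $n$ hyperplanes in $\mathbb R^D$ with $\Omega(n^{\theta_D})$ incidences and no 4-cycle, which is the optimal exponent for every $D\ge2$. Second, we convert such configurations into tie-free transport problems and prove accompanying upper bounds. In particular, $Z_d(n)$ is linear if and only if $d\le2$, and $Z_{d(n)}(n)=n^{3/2-o(1)}$ if and only if $d(n)\to\infty$. Third, we give tie-free instances with uniform marginals in fixed dimension whose entropic plan has no accurate sparse approximation for any $\eta$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|M\|_0$ for the number of nonzero entries of $M$, and $\|M\|_1=\sum_{ij}|M_{ij}|$. All graphs are bipartite, and $i\sim j$ means that $ij$ is an edge. A graph is *$C_4$-free*, or $K_{2,2}$-free, if it has no 4-cycle. Unless the dimension is allowed to grow, implicit constants may depend on the dimension, the cost function and $\epsilon$. The function $Z_d(n)$ is nondecreasing in $d$ and in $n$.

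## 2 Related literature

**Sparsification in entropic OT.** Sparse Hessian approximations have been developed further by Tang & Qiu (2024), Wang & Qiu (2025), Wu et al. (2025) and Pan et al. (2026). These works study algorithms. We know of no work on the sharpness of the extremal bound of Tang et al. (2024) for geometric costs.

**Point-hyperplane incidences.** Elekes & Szabó (2012) proved power savings for $C_4$-free algebraic incidence graphs. We use the following case of Fox et al. (2017, Theorem 1.5): if the incidence graph of $n$ points and $n$ varieties of bounded degree in $\mathbb R^D$ is $C_4$-free, then for every $\epsilon>0$ its number of edges is
$$O(n^{\theta_D+\epsilon}).\tag{2}$$
The lattice constructions of Balko et al. (2019) and Sudakov & Tomon (2024) exclude $K_{t,t}$ for a large constant $t$. Sheffer (2016) nearly matches the unbalanced form of (2) for $K_{2,t}$-free graphs, again with $t$ large. Definition 1 forbids even one 4-cycle, so these results do not apply here. For $D=2$, our construction is the grid of Elekes (2002). For $D=3$, the exponent $7/5$ already occurs in Brass & Knauer (2003). To our knowledge, $C_4$-free real configurations with exponent approaching $3/2$ were not known.

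**Supporting hyperplanes.** For the squared Euclidean cost, optimality concerns points of $\mathbb R^{d+1}$ that lie on one side of every hyperplane in a family. Edelsbrunner & Sharir (1990) proved an $O(n^{4/3})$ bound for such incidences in $\mathbb R^4$. The halfspace bounds of Chan & Har-Peled (2023) imply $Z_2(n)=O(n)$ and $Z_4(n)=O(n^{4/3})$, but do not improve on $n^{3/2}$ for $d\ge5$. Our upper bound follows their use of shallow cuttings.

**Borrowed ingredients.** Squaring an incidence relation to make it one-sided is due to Erickson (1996); see also Chan & Har-Peled (2023, Remark 3.11). It supplies the configuration for $d=4$. The configuration for $d=3$ is a polytope of Ziegler (2004). Identity (3) below is the digit decomposition used in lattice cryptography (Brakerski et al., 2012). The planar bound uses the parametrization of Minty (1962), which McCann et al. (2012) applied to the supports of optimal plans.

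## 3 Dual form of the optimal face

This section restates the problem in terms of zeros of nonnegative matrices. A *slack matrix* of an instance is a nonnegative matrix of the form $S_{ij}=c_{ij}-a_i-b_j$. Its *contact graph* is $G=\{ij:S_{ij}=0\}$. The potentials $a,b$ cancel in Definition 1, so tie-freeness can be checked on $S$ in place of $C$.

**Lemma 1.** *Every contact graph $G$ of a tie-free instance is $C_4$-free. If $G$ is nonempty, the uniform plan on its edges is optimal for its own marginals, and every optimal plan with those marginals is supported on $G$. Moreover, $Z_\kappa(n)$ is the largest number of edges of such a graph with at most $n$ vertices on each side.*

*Proof.* A $2\times2$ block of zeros in $S$ is a tie. For fixed marginals, $C\cdot P$ and $S\cdot P$ differ by a constant. Also $S\cdot P\ge0$, with equality exactly when $P$ is supported on $G$. This proves the first two statements. By complementary slackness, every optimal plan is supported on some contact graph, which gives the third. ∎

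A slack matrix for the squared Euclidean cost has rank at most $d+2$. The next proposition is a converse that also removes all ties, with no increase in dimension. We prove it in Appendix A.

**Proposition 1.** *Let $d\ge2$, and let $(p_i)$ and $(q_j)$ be two finite families in $\mathbb R^{d+2}$, each pairwise linearly independent. Suppose that the matrix $[\langle p_i,q_j\rangle]$ is nonnegative, has no zero row or column, and has a $C_4$-free graph of zeros $G$. Then $G$ is the contact graph of a tie-free instance for the squared Euclidean cost on $\mathbb R^d$.*

## 4 Main construction

Fix $D\ge2$ and a prime $Q$, and set
$$\ell=D-1,\qquad N=\lceil Q^{1/\ell}\rceil,\qquad W=\ell NQ.$$
For $s,t\in\{0,\dots,Q-1\}$, let $\xi(s)\in\{0,\dots,N-1\}^\ell$ be the base-$N$ digits of $s$, so that $s=\sum_{k=0}^{\ell-1}\xi_k(s)N^k$. Define $\zeta(t)\in\{0,\dots,Q-1\}^\ell$ by $\zeta_k(t)=N^kt\bmod Q$. The integer $w(s,t):=\langle\xi(s),\zeta(t)\rangle$ then satisfies
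$$
w(s,t)\equiv st \pmod Q,\qquad 0\le w(s,t)<W. \tag{3}
$$
Thus $w$ is a real inner product that computes multiplication modulo $Q$. Its values have order at most $Q^{1+1/\ell}$, whereas the ordinary product $st$ reaches order $Q^2$.

Index the sources by pairs $(s,u)$ and the targets by pairs $(t,v)$, where $u,v\in\{0,\dots,2W-1\}$. Each side has
$$
n_0=2WQ\le4\ell\,Q^{2+1/\ell} \tag{4}
$$
vertices. Define two graphs $G\subseteq G^\circ$ by
$$
G:\ \ w(s,t)+u=v,\qquad\qquad G^\circ:\ \ w(s,t)+u\equiv v\pmod{2W}.
$$
Reducing $u$ and $v$ modulo $Q$ makes $G^\circ$ a $2\ell N$-sheeted cover of the incidence graph of points and non-vertical lines in $\mathbb F_Q^2$.

**Proposition 2.** *Both graphs are $C_4$-free, and the following hold.*

1. *$G$ is the incidence graph of distinct points and distinct hyperplanes in $\mathbb R^D$. For each $n\ge32D$, one can choose $Q$ so that $n_0\le n$ and $G$ has at least $n^{\theta_D}/(128\sqrt D)$ edges.*
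2. *$G^\circ$ is $Q$-regular, and is the incidence graph of distinct points and distinct hyperplanes in $\mathbb R^{D+1}$.*

*Proof.* Suppose that $(s,u)$ and $(s',u')$ are both adjacent to $(t,v)$ and $(t',v')$ in $G^\circ$. Take the alternating sum of the four congruences. Since $Q$ divides $W$, equation (3) gives
$$(s-s')(t-t')\equiv0\pmod Q.$$
Hence $s=s'$ or $t=t'$. In the first case the congruences force $u=u'$, and in the second they force $v=v'$. So $G^\circ$, and with it $G$, is $C_4$-free.

For part 1, represent $(s,u)$ by the point $(\xi(s),u)\in\mathbb R^D$, and represent $(t,v)$ by the hyperplane
$$\{(\xi,u):\langle\xi,\zeta(t)\rangle+u=v\}.$$
The points are distinct, and so are the hyperplanes because $\zeta_0(t)=t$. Every source with $u<W$ has degree $Q$ in $G$. Therefore $G$ has at least $WQ^2\ge\ell Q^{3+1/\ell}$ edges.

Given $n\ge32D$, put $X=(n/4\ell)^{\ell/(2\ell+1)}\ge2$. Bertrand's postulate provides a prime $Q\in(X/2,X]$. Then $n_0\le n$ by (4), and
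$$
\ell Q^{3+1/\ell}\ge\frac{\ell}{16}\Big(\frac n{4\ell}\Big)^{\theta_D}\ge\frac{n^{\theta_D}}{128\sqrt\ell}.
$$

For part 2, the triple $(s,u,t)$ determines a unique $v$, and $(t,v,s)$ determines a unique $u$. Hence $G^\circ$ is $Q$-regular. Its defining congruence is equivalent to
$$
w(s,t)+u-2W\,\mathbf 1[u\ge W]\,\mathbf 1[v<W]=v. \tag{5}
$$
Indeed, if $u<W$, then $w+u$ and $v$ both lie in $[0,2W)$. If $u\ge W$, then $w+u$ and $v+2W\mathbf 1[v<W]$ both lie in $[W,3W)$. Appending the coordinate $\mathbf 1[u\ge W]$ to each point turns (5) into a point-hyperplane incidence in $\mathbb R^{D+1}$. ∎

Combining part 1 with (2) determines the exponent of the incidence problem.

**Corollary 1.** *For every fixed $D\ge2$, the maximum number of incidences between $n$ points and $n$ hyperplanes in $\mathbb R^D$ with no $K_{2,2}$ is $n^{\theta_D+o(1)}$.*

## 5 Sparsity analysis of optimal plans

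Theorem 1 bounds $Z_d(n)$ in general dimension, and Theorem 2 gives the consequence for the entropic plan. Theorem 3 treats dimensions two and three, and Theorem 4 treats other costs.

**Sparsity in general dimension.** For the upper bound we need two standard facts. First, a $C_4$-free graph with $m$ sources and $n$ targets has at most
$$m\sqrt n+n\tag{6}$$
edges (Kővári et al., 1954).

The second is the *shallow cutting theorem* (Matoušek, 1992). For $n$ non-vertical hyperplanes in general position in $\mathbb R^{d+1}$ and $1\le\rho\le n$, there are $O(\rho^{\lceil d/2\rceil})$ possibly unbounded simplices with two properties. They cover all points that have at most $n/\rho$ hyperplanes below them, and the interior of each meets at most $n/\rho$ hyperplanes.

**Lemma 2.** *Let $k\ge\max(2,\lceil d/2\rceil)$. Take $m$ points $(x_i,z_i)\in\mathbb R^{d+1}$ and $n$ affine functions $\phi_j$ with $\phi_j(x_i)\ge z_i$ for all $i,j$. If the graph of equalities is $C_4$-free, then its number of edges is*
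$$O\big(m^{\frac{2k-2}{2k-1}}\,n^{\frac k{2k-1}}+m+n\big).$$

*Proof.* Fix $1\le\rho\le n$. Two functions have at most one common neighbor, so $\sum_i\deg(i)(\deg(i)-1)\le n^2$. The points of degree greater than $n/\rho$ therefore carry at most $m+n\rho$ edges. Discard them.

Raise the remaining points slightly. Now $i\sim j$ exactly when the hyperplane of $\phi_j$ passes below point $i$, and no point lies on a hyperplane. This relation is stable under small perturbations. We may thus put the hyperplanes in general position, take a shallow cutting, and move each point into the interior of a simplex $\Delta$, to which we assign it.

A neighbor of a point assigned to $\Delta$ either meets the interior of $\Delta$ or passes below all of that interior. There are at most $n/\rho$ hyperplanes of the first kind. There are at most $n/\rho$ of the second kind, by the degree bound for any one point of $\Delta$. Applying (6) in each simplex and adding back the discarded edges gives a total of
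$$O\big(m\sqrt{n/\rho}+n\rho^{k-1}\big).$$
Choose $\rho=(m^2/n)^{1/(2k-1)}$ if this lies in $[1,n]$. If it is less than $1$, then (6) gives the bound $2n$. If it exceeds $n$, then $m>n^k$, and the choice $\rho=n$ gives $O(m)$. ∎

**Theorem 1.** *If $D\ge2$, $d\ge\binom{D+2}2-2$ and $n\ge32D$, then*
$$Z_d(n)\ge\frac{n^{\theta_D}}{128\sqrt D}.$$
*For every fixed $d\ge3$, one has $Z_d(n)=O(n^{\theta_{\lceil d/2\rceil}})$.*

*Proof.* Take the graph $G$ from Proposition 2. Let $g_i,h_j\in\mathbb R^{D+1}$ be homogeneous coordinates of its points and hyperplanes, so that $i\sim j$ exactly when $\langle g_i,h_j\rangle=0$. In the space of symmetric matrices, which has dimension $\binom{D+2}2$, set
$$
p_i=g_ig_i^\top,\qquad q_j=h_jh_j^\top,\qquad\text{so that}\qquad\langle p_i,q_j\rangle=\langle g_i,h_j\rangle^2\ge0. \tag{7}
$$
Each family is pairwise linearly independent, since the points are distinct and the hyperplanes are distinct. All degrees are at most $Q<n_0$, so no row or column vanishes. Proposition 1 realizes $G$ as the contact graph of a tie-free instance in dimension $\binom{D+2}2-2$. Lemma 1 gives the lower bound.

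For the upper bound, write a slack matrix as $S_{ij}=\phi_j(x_i)-z_i$, where
$$\phi_j(x)=\|y_j\|^2-b_j-2\langle x,y_j\rangle,\qquad z_i=a_i-\|x_i\|^2.$$
Apply Lemma 2 with $k=\lceil d/2\rceil$. ∎

The largest admissible $D$ is $\sqrt{2d}-O(1)$, and $4\lceil d/2\rceil-2\le2d$. This gives the bounds stated in the introduction.

The lower bound is uniform in $D$. Taking $D$ as large as allowed, but at most $\lceil\log n\rceil$, shows that $Z_{d(n)}(n)=n^{3/2-o(1)}$ whenever $d(n)\to\infty$. The upper bound gives the converse. The choice $D=\lceil\log n\rceil$ gives the last row of Table 1.

**Approximate sparsity of the entropic plan.** A large support would be harmless for sparsification if most of its entries carried little mass. The regular graph $G^\circ$ shows that the mass can be spread out, even with uniform marginals.

**Theorem 2.** *Fix $D\ge2$, $d\ge\binom{D+3}2-2$ and $1\le\mu<\theta_D$. For infinitely many $n$, there is a tie-free instance for the squared Euclidean cost on $\mathbb R^d$, with $r=c=\frac1n\mathbf 1$, such that*
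$$
\inf_{\eta>0}\ \min_{\|\tilde P\|_0\le n^\mu}\|P^\star_\eta-\tilde P\|_1\ \ge\ \frac{\theta_D-\mu}{2-\mu}-o(1).
$$
*The limit of the inner minimum as $\eta\to\infty$ is $1-o(1)$.*

*Proof.* Apply (7) and Proposition 1 to $G^\circ$, and let $n=n_0$. Since $G^\circ$ is regular, the uniform plan $U$ on its edges has uniform marginals. It is optimal by Lemma 1, so $C\cdot U\le C\cdot P^\star_\eta$. Comparing the two plans in (1) and using (4) gives
$$
-H(P^\star_\eta)\ge-H(U)=\log(nQ)\ge\theta_D\log n-O(1). \tag{8}
$$

Let $\delta$ be the mass of $P^\star_\eta$ outside the support of $\tilde P$, so that $\delta\le\|P^\star_\eta-\tilde P\|_1$. Splitting the entropy between this support and its complement gives
$$-H(P^\star_\eta)\le\log2+(1-\delta)\mu\log n+2\delta\log n.$$
Together with (8), this proves the first statement.

Every limit point of $P^\star_\eta$ as $\eta\to\infty$ is optimal, and is therefore supported on the $nQ$ edges of $G^\circ$. By (8) its entropy is at least $\log(nQ)$, so it equals $U$. The best approximation of $U$ with at most $n^\mu$ entries has error $1-\lfloor n^\mu\rfloor/(nQ)=1-o(1)$. ∎

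The same lower bounds hold for the Hessian at the optimum, divided by $\eta$, because it contains $-P^\star_\eta$ as a block. Theorem 2 concerns entrywise approximation, which is the notion used by Tang et al. It does not by itself bound the iteration count of SNS.

**Sparsity in low dimension.** Linear sparsity holds in the plane and fails in three dimensions. The proof is in Appendix B.

**Theorem 3.** *For $n\ge3$, one has $Z_2(n)=3n-3$. Moreover,*
$$Z_3(n)\ge(1-o(1))\,\frac{n\log n}{\log\log n}.$$

**Sparsity under other costs.** For a class of costs that contains the squared Euclidean cost, the construction has the optimal exponent in every dimension.

**Definition 2.** A cost $\kappa$ on $\mathbb R^d\times\mathbb R^d$ is *piecewise affine* if there are an integer $J\ge1$ and a function $\psi$ with the following property. For each $y$, there are at most $J$ hyperplanes in $\mathbb R^d$, called the *hinges* of $y$, such that $\kappa(\cdot,y)-\psi$ is affine on each relatively open face of their arrangement.

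The squared Euclidean cost is an example, with $\psi(x)=\|x\|^2$. So is any maximum or minimum of finitely many biaffine functions, such as $|\langle x,y\rangle-1|$.

**Theorem 4.** *Fix $d\ge2$ and $\epsilon>0$.*

1. *Every piecewise affine cost on $\mathbb R^d$ satisfies $Z_\kappa(n)=O(n^{\theta_d+\epsilon})$. The cost $|\langle x,y\rangle-1|$ satisfies $Z_\kappa(n)=\Omega(n^{\theta_d})$.*
2. *Every polynomial cost on $\mathbb R^d$ satisfies $Z_\kappa(n)=O(n^{\theta_{d+1}+\epsilon})$. The cost $(\langle x,y\rangle-1)^2$ satisfies $Z_\kappa(n)=\Omega(n^{\theta_d})$.*
3. *If $\gamma>0$, $D\ge2$ and $d\ge\binom{D+2}2+2$, then the cost $\|x-y\|^\gamma$ on $\mathbb R^d$ satisfies $Z_\kappa(n)=\Omega(n^{\theta_D})$.*

The proof is in Appendix C. Part 3 extends the lower bound to every Euclidean Wasserstein distance of finite order, including $W_1$.

## 6 Conclusion

The $n^{3/2}$ bound for tie-free optimal plans can be improved in each fixed dimension, but no smaller exponent is valid in all dimensions. For the squared Euclidean cost, the tie-free condition guarantees $O(n)$ nonzero entries only when $d\le2$. For piecewise affine costs on $\mathbb R^d$, the sharp exponent is $\frac32-\frac1{4d-2}$.

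We have not determined the order of $Z_d(n)$ for $d=3$ or $d\ge5$. For large $d$, our bounds place the distance of the exponent from $3/2$ between orders $1/d$ and $1/\sqrt d$. The square root comes from (7), which roughly squares the dimension. Other questions are whether $\theta_d$ is also the upper exponent for polynomial costs, and how quickly SNS converges on the instances of Theorem 2.

## A Proof of Proposition 1

We rescale the rows and columns of the given matrix so that it becomes a slack matrix without ties.

**Existence of a normalization.** Define the open convex cones
$$
\mathcal U=\{p:\langle p,q_j\rangle>0\text{ for all }j\},\qquad \mathcal V=\{q:\langle p_i,q\rangle>0\text{ for all }i\}.
$$
They contain $\sum_ip_i$ and $\sum_jq_j$ respectively, and these two vectors have positive inner product. We claim that the set
$$\mathcal Z=\{(p,q)\in\mathcal U\times\mathcal V:\langle p,q\rangle=0\}$$
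is nonempty.

Suppose not. By connectedness, $\langle p,q\rangle>0$ throughout $\mathcal U\times\mathcal V$. Let $K$ be the cone generated by the $p_i$. Its dual cone is $\overline{\mathcal V}$, so
$$\overline{\mathcal U}\subseteq K^{**}=K\subseteq\overline{\mathcal U}.$$
Hence $K=\{p:\langle p,q_j\rangle\ge0\text{ for all }j\}$. This cone is full-dimensional because $\mathcal U\neq\emptyset$, and pointed because $\mathcal V\ne\emptyset$.

Take a two-dimensional face of $K$. Its two extreme rays are spanned by two of the $p_i$. It lies in at least $d\ge2$ facets, and each facet is defined by some $q_j$. This produces a 4-cycle in $G$, a contradiction.

**Removal of ties.** For $(p,q)\in\mathcal Z$, set
$$\hat p_i=\frac{p_i}{\langle p_i,q\rangle},\qquad\hat q_j=\frac{q_j}{\langle p,q_j\rangle},\qquad S_{ij}=\langle\hat p_i,\hat q_j\rangle.$$
The matrix $S$ is nonnegative, and its graph of zeros is $G$. Fix $i\ne i'$ and $j\ne j'$. After clearing denominators, a tie at these indices reads
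$$
\Big\langle\ \langle p_{i'},q\rangle p_i-\langle p_i,q\rangle p_{i'},\ \ \langle p,q_{j'}\rangle q_j-\langle p,q_j\rangle q_{j'}\ \Big\rangle=0.
$$

The left side is a bilinear form $p^\top Bq$ of rank at most two. As $p$ and $q$ range over $\mathbb R^{d+2}$, the two arguments range over all of $\operatorname{span}(p_i,p_{i'})$ and $\operatorname{span}(q_j,q_{j'})$, by pairwise independence. These planes are not orthogonal, since $G$ is $C_4$-free. Thus $B\ne0$.

Suppose that the form vanishes on a neighborhood of some $(p^0,q^0)$ in $\mathcal Z$. For every $q$ near $q^0$, it then vanishes for all $p\in q^\perp$ near the projection of $p^0$ onto $q^\perp$. By linearity it vanishes for all $p\in q^\perp$, so $Bq$ is a multiple of $q$. A matrix with an open set of eigenvectors is scalar. This contradicts $0<\operatorname{rank}B\le2<d+2$.

Each tie therefore occurs on a closed, nowhere dense subset of $\mathcal Z$. There are finitely many possible ties, so we can fix $(p,q)\in\mathcal Z$ that avoids all of them.

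**Recovery of the points.** We have $\hat p_i-\hat p_1\in q^\perp$ and $\hat q_j-\hat q_1\in p^\perp$. The inner product between these two $(d+1)$-dimensional spaces has the nonzero vector $p\in q^\perp$ in its kernel, so its rank is at most $d$. Hence there are $x_i,y_j\in\mathbb R^d$ with
$$\langle\hat p_i-\hat p_1,\ \hat q_j-\hat q_1\rangle=-2\langle x_i,y_j\rangle.$$
Expanding the left side gives $S_{ij}=\|x_i-y_j\|^2-a_i-b_j$ for suitable $a$ and $b$. ∎

## B Proof of Theorem 3

**Upper bound in the plane.** Take a contact graph of a tie-free instance, and repeatedly delete vertices of degree at most one. If nothing remains, the graph is a forest and has at most $2n-1\le3n-3$ edges. Otherwise, call the remaining graph the *core*. Its sources are distinct points, and so are its targets, by tie-freeness. We show that the core is planar. All indices below refer to the core.

First, for every source $i$ and target $j$,
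$$
y_j\notin\operatorname{conv}\{y_k:k\sim i,\ k\ne j\}. \tag{9}
$$
Suppose that $y_j=\sum_k\lambda_ky_k$ is such a convex combination. At least two coefficients are positive. The quantity $S_{lj}-\sum_k\lambda_kS_{lk}$ does not depend on the source $l$, and at $l=i$ it is nonnegative. Now take a neighbor $l\ne i$ of $j$. There the quantity equals $-\sum_k\lambda_kS_{lk}\le0$, so it is zero. Thus $l$ is adjacent to every $k$ with $\lambda_k>0$, which gives a 4-cycle. This proves (9). The same statement holds with sources and targets exchanged.

Let $\bar y_i$ be the average of the neighbors of source $i$, and let $\bar x_j$ be the average of the neighbors of target $j$. In $\mathbb R^2\times\mathbb R^2$, draw the edge $ij$ as the polygonal path
$$(x_i,\bar y_i)\longrightarrow(x_i,y_j)\longrightarrow(\bar x_j,y_j).$$
By (9), the neighbors of $i$ are exactly the extreme points of their convex hull, and no other target lies in that hull. The point $\bar y_i$ is not extreme, since $i$ has degree at least two.

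It follows that two half-edges at the same source meet only at their common start. Half-edges at different sources are disjoint. The same holds at targets. A half-edge at source $i$ can meet a half-edge at target $j$ only at $(x_i,y_j)$. By (9) and its counterpart, they are then the two halves of the edge $ij$. So the drawing is an embedding.

Consider the convex function
$$\varphi(x)=\max_j\Big(\langle x,y_j\rangle-\tfrac12(\|y_j\|^2-b_j)\Big).$$
If $i\sim j$, then $y_j\in\partial\varphi(x_i)$. The images and preimages of points under $\partial\varphi$ are convex, so the whole drawing lies in the graph of $\partial\varphi$. Any two points of this graph satisfy $\langle x-x',y-y'\rangle\ge0$. Hence the map $(x,y)\mapsto x+y$ is injective on it, and embeds the core in $\mathbb R^2$.

If the core has $\nu\le2n$ vertices, it has at most $\frac32(\nu-2)$ edges, since it is planar with girth at least six. Each deleted vertex removed at most one edge. The original graph thus has at most $\frac32(\nu-2)+(2n-\nu)\le3n-3$ edges.

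**Lower bound in the plane.** Let $p_0=q_0=(0,0,0,1)$. For $1\le i,j\le n-1$, let
$$p_i=(1,i,i^2,0),\qquad q_j=(j^2,-2j,1,0),$$
so that $\langle p_i,q_j\rangle=(i-j)^2$. The matrix is nonnegative. Its zeros are the $3(n-1)$ pairs $(i,i)$, $(i,0)$ and $(0,i)$ with $i\ge1$, and they contain no 4-cycle. For $n\ge3$, no row or column vanishes. Proposition 1 and Lemma 1 give $Z_2(n)\ge3n-3$.

**Lower bound in three dimensions.** We use Ziegler (2004, Theorem 1.1); see also Sanyal & Ziegler (2010). For even $k\ge4$ and any $L\ge2$, there is a polytope combinatorially equivalent to a product of $L$ many $k$-gons, with a projection to $\mathbb R^4$ that strictly preserves all vertices and all polygon faces. A *polygon face* is the product of one factor with a vertex of each other factor. A strictly preserved face maps onto a face of the image and is the full preimage of that face in the polytope.

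There are $k^L$ vertices and $Lk^{L-1}$ polygon faces, with $Lk^L$ incidences. Two polygon faces share at most one vertex. Let $p_i\in\mathbb R^5$ be the projected vertices with a coordinate $1$ appended. Let $q_j\in\mathbb R^5$ represent an affine function that is nonnegative on the projected polytope and vanishes there exactly on the image of the $j$-th polygon face. These vectors satisfy the hypotheses of Proposition 1 with $d=3$, and their graph of zeros is the vertex-polygon incidence graph.

For large $n$, take $L=\lfloor\log n/\log\log n\rfloor$, and let $k$ be the largest even integer not exceeding $n^{1/L}$. Since $n^{1/L}\ge\log n$, we have $k\ge L$ and
$$n\ge k^L\ge n\,(1-2/\log n)^L=(1-o(1))\,n.$$
Both sides have at most $n$ vertices, and there are $(1-o(1))nL$ edges. ∎

## C Proof of Theorem 4

**Upper bound in part 1.** A hyperplane *crosses* a set if it meets the set without containing it. We use the cutting lemma (Chazelle & Friedman, 1990; for multiplicities, Matoušek, 1991). For any multiset of hyperplanes in $\mathbb R^d$ and any $\rho\ge1$, the space can be covered by $O(\rho^d)$ relatively open convex cells, each crossed by at most a $1/\rho$ fraction of the hyperplanes.

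Write the slack matrix as $S_{ij}=\phi_j(x_i)-z_i$, where $\phi_j=\kappa(\cdot,y_j)-\psi-b_j$ and $z_i=a_i-\psi(x_i)$. Fix a large constant $\rho$.

Given a subproblem with $n'$ targets, apply the cutting lemma to their hinges with parameter $J\rho$. This yields at most $A\rho^d$ cells, where $A=A(d,J)\ge2$. Assign each source to one cell that contains it. In each cell, at most $n'/\rho$ targets have a crossing hinge. These targets and the sources of the cell form a new subproblem. For every other target $j$, the cell lies in one face of its hinge arrangement, so $\phi_j$ agrees with an affine function there. We count the edges to those targets by Lemma 2 with $k=d$.

At depth $l$, there are at most $(A\rho^d)^l$ subproblems. Their source sets are disjoint, and each has at most $n/\rho^l$ targets. Stop at the first depth $L$ with $\rho^L\ge n^{1/(2d-1)}$.

For $l<L$, put $K_l=(A\rho^d)^{l+1}$. By Lemma 2 and Hölder's inequality, the number of edges counted at depth $l$ is
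$$
O\Big(K_l^{\frac1{2d-1}}\,n^{\frac{2d-2}{2d-1}}\,(n/\rho^l)^{\frac d{2d-1}}+n+K_l\,n/\rho^l\Big)=O_\rho\big(A^l\,n^{\theta_d}\big).
$$
By (6), the number of edges left in the subproblems at depth $L$ is at most
$$n\sqrt{n/\rho^L}+(A\rho^d)^L\,n/\rho^L=O_\rho\big(A^L\,n^{\theta_d}\big).$$
The total is $O_\rho(A^Ln^{\theta_d})$. Finally, $A^L\le A\,n^{\log A/\log\rho}$, which is $O(n^\epsilon)$ when $\rho$ is large enough.

**Upper bound in part 2.** The contact graph is the incidence graph of the points $(x_i,a_i)$ and the hypersurfaces $\{(x,z):z=\kappa(x,y_j)-b_j\}$ in $\mathbb R^{d+1}$. Apply (2).

**Lower bounds in parts 1 and 2.** Let $\kappa(x,y)=|\langle x,y\rangle-1|^e$ with $e\in\{1,2\}$. Take $G$ from Proposition 2 with $D=d$, and let $g_i,h_j\in\mathbb R^{d+1}$ be its homogeneous coordinates. Draw independent standard Gaussian vectors $p,q\in\mathbb R^{d+1}$, and rescale $p$ so that $\langle p,q\rangle=1$.

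Let $M$ be a matrix whose first $d$ rows form a basis of $p^\perp$ and whose last row is $q^\top$. Then $M$ is invertible, and the last row of $M^{-\top}$ is $p^\top$. Define $x_i,y_j\in\mathbb R^d$ by
$$(x_i,1)=\frac{Mg_i}{\langle g_i,q\rangle},\qquad(-y_j,1)=\frac{M^{-\top}h_j}{\langle p,h_j\rangle}.$$
With $T_{ij}=|\langle g_i,h_j\rangle|^e$, the cost matrix is
$$c_{ij}=\frac{T_{ij}}{|\langle g_i,q\rangle|^e\,|\langle p,h_j\rangle|^e}.$$
It is its own slack matrix, with contact graph $G$. A tie at $i\ne i'$ and $j\ne j'$ is the equation
$$
XY\,T_{ij}+T_{i'j'}-X\,T_{ij'}-Y\,T_{i'j}=0,\qquad X=\Big|\frac{\langle g_{i'},q\rangle}{\langle g_i,q\rangle}\Big|^e,\quad Y=\Big|\frac{\langle p,h_{j'}\rangle}{\langle p,h_j\rangle}\Big|^e .
$$
This polynomial in $X$ and $Y$ is nonzero because $G$ is $C_4$-free. Rescaling $p$ does not change $Y$, so $X$ and $Y$ are independent. Neither has atoms, because the $g_i$ are pairwise linearly independent and so are the $h_j$. The instance is therefore tie-free almost surely, and Lemma 1 applies.

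**Part 3.** Take the vectors $p_i,q_j$ of (7), and set $T_{ij}=\langle p_i,q_j\rangle$. For small positive numbers $\alpha_i,\beta_j$, define unit vectors in dimension $\binom{D+2}2+2$ by
$$
x_i=\Big(\alpha_ip_i,\ \sqrt{1-\alpha_i^2\|p_i\|^2},\ 0\Big),\qquad y_j=\Big(-\beta_jq_j,\ 0,\ \sqrt{1-\beta_j^2\|q_j\|^2}\Big).
$$
Then
$$\|x_i-y_j\|^\gamma-2^{\gamma/2}=F(\alpha_i\beta_jT_{ij}),\qquad F(z)=(2+2z)^{\gamma/2}-2^{\gamma/2}.$$
Since $F(0)=0$ and $F$ is strictly increasing, this is a slack matrix with contact graph $G$.

Each tie is the vanishing of a function of $(\alpha,\beta)$ that is analytic near the origin. The quadratic part of this function is
$$F'(0)\,\big(\alpha_i\beta_jT_{ij}+\alpha_{i'}\beta_{j'}T_{i'j'}-\alpha_i\beta_{j'}T_{ij'}-\alpha_{i'}\beta_jT_{i'j}\big).$$
It is nonzero because $F'(0)>0$ and $G$ is $C_4$-free. Almost every small positive choice of $(\alpha,\beta)$ is therefore tie-free, and Lemma 1 completes the proof. ∎
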